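# Exact Limits of Risk-Aware Planning: Threshold Optimality and Indexability of Collapsing Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Health workers who can contact only a few patients each day can plan their calls with Restless Multi-Armed Bandits (RMABs). Mate, Perrault and Tambe encode risk and fairness preferences as an increasing reward on the belief state. They guarantee threshold optimality and indexability when the ratio κ of the reward's largest slope to its smallest slope is small enough. We replace their sufficient conditions with necessary and sufficient ones. (1) We find the exact range of κ that guarantees forward or reverse threshold policies. It does not depend on the discount factor, and the result extends to any number of imprecise observations. (2) We characterize the arms that are indexable for *every* bounded reward. (3) For each remaining arm and each discount factor, we find the largest κ that guarantees indexability, and we construct increasing polynomial rewards that are non-indexable just beyond it.

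## KEYWORDS

Restless Multi-Armed Bandits; Whittle Index; Indexability; Collapsing Bandits; Risk-Aware Planning

## 1 INTRODUCTION

A community health worker supporting tuberculosis treatment must decide each day which patients to call. A call reveals whether a patient is taking the medication and makes future adherence more likely. Between calls, the worker has only a belief about each patient. Collapsing Bandits [9] model this problem, and the Whittle Index [15] ranks the patients, provided that each patient's arm is *indexable*.

Mate, Perrault and Tambe [10] let the planner value a belief $b$ by any increasing function $\rho(b)$. Their main theorems guarantee threshold policies when $\rho'_{max}/\rho'_{min}$ is below an explicit bound, and they infer indexability from this. The bound can be less than 1, in which case it covers no reward at all. The exponential rewards in their experiments have slope ratio $e^{20}$. This leaves open how much nonlinearity an arm really tolerates.

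We answer this question exactly. Our contributions are as follows. (1) We determine the slope ratios that guarantee threshold optimality (Theorems 1, 2 and 5). (2) We show that the shape of the reward is irrelevant to indexability unless the belief falls quickly after a bad observation (Theorem 3). (3) When the shape does matter, we determine the critical slope ratio for indexability (Theorem 4). The last two results also cover arms on which threshold policies are not optimal.

## 2 BACKGROUND

### 2.1 Restless Multi-Armed Bandits

An RMAB is a collection of two-action Markov Decision Processes (MDPs), called arms. Only a limited number can be active in each round, and all of them evolve. We use the discounted criterion with $\beta\in(0,1)$.

### 2.2 Whittle Index solution technique

Whittle's method treats each arm separately and pays a subsidy $m$ for each passive round. The index of a state is the least subsidy at which passivity is optimal there. Indexability requires that passivity remain optimal at all larger subsidies. Under further assumptions, the index policy is asymptotically optimal for the average reward [14].

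### 2.3 Related Work

The closest works are [9] and [10], whose model we use. Liu and Zhao [7] prove indexability for two-state arms with action-independent transitions. Chen, Liew and Shao [4] treat concave belief penalties, also with action-independent transitions. Niño-Mora and Pellitero García [13] solve an adherence model with linear rewards and a single reset state, using the verification theorem of [12]. Sufficient conditions for threshold policies with more latent states appear in [6, 8]. Akbarzadeh, Adulyasak and Delage [1] give sufficient conditions for indexability under a different risk-aware objective.

Akbarzadeh and Mahajan [2] give reward-independent sufficient conditions for general arms, including $\beta<1/2$ and state-independent restarts. Theorem 3 is the exact condition of this kind for the present model.

We borrow three ideas. Comparing the slopes of the two action values comes from [9, 10]. The marginal work in Appendix A is due to Niño-Mora [11]. Describing passivity through the time of the next activation follows [2, 7].

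## 3 PROBLEM FORMULATION

An arm has a bad latent state 0 and a good latent state 1. The probability of moving from state $s$ to state 1 is $P^p_{s1}$ when passive and $P^a_{s1}$ when active. As in [10], we assume

$$\Delta_p:=P^p_{11}-P^p_{01}>0,\qquad \Delta_a:=P^a_{11}-P^a_{01}>0,\qquad P^a_{s1}>P^p_{s1}\quad(s=0,1).$$

**Belief dynamics.** A passive round takes the belief $b$ to $\tau(b)=P^p_{01}+\Delta_p b$. The fixed point $b^*$ of $\tau$ satisfies $b^*\le P^p_{11}<P^a_{11}$. An active round resets the belief to $P^a_{11}$ with probability $b$, and to $P^a_{01}$ otherwise. The state space $\mathcal B$ therefore consists of two chains,

$$y_j=\tau^j(P^a_{01}),\qquad z_j=\tau^j(P^a_{11}),\qquad j\ge0 .$$

For a function $g$, let $Lg(b)=b\,g(z_0)+(1-b)g(y_0)$. For a bounded reward $\rho$ on $[0,1]$, the value function and the advantage of passivity are

$$V_m=\rho+\max\{m+\beta V_m\circ\tau,\ \beta LV_m\},\qquad D_m=m+\beta V_m\circ\tau-\beta LV_m. \tag{1}$$

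**Rewards.** The *slopes* of a function are its difference quotients. For $\kappa\ge1$, let $\mathcal R_\kappa$ be the set of rewards whose slopes all lie in $[s,\kappa s]$ for some $s>0$. For smooth rewards with $\rho'_{min}>0$, this means $\rho'_{max}/\rho'_{min}\le\kappa$.

We write $x^+=\max\{x,0\}$ and use the constants

$$c=1-\beta\Delta_p,\qquad \xi=(\Delta_p-\Delta_a)/c .$$

## 4 INDEX POLICY GUARANTEES

### 4.1 Indexability and Threshold Optimality

**Definition 1 (Indexability).** *An arm is indexable if $\{b\in\mathcal B: D_m(b)\ge0\}$ grows monotonically from $\emptyset$ to $\mathcal B$ as $m$ increases.*

For bounded $\rho$, activity is strictly optimal everywhere when $m$ is very negative, and passivity is when $m$ is very large. So only monotonicity is at issue.

**Definition 2 (Threshold Policies).** *A forward threshold policy is active exactly when $b\le b_{th}$, for some real $b_{th}$. A reverse threshold policy is active exactly when $b>b_{th}$.*

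We call a threshold policy optimal if it is optimal from every initial belief in $[0,1]$. Theorems 1 and 2 of [10] guarantee forward and reverse threshold policies, respectively, when

$$\kappa\le\gamma\,\frac{\Delta_p}{\Delta_a}\quad\text{and}\quad\kappa\le\gamma\,\frac{\Delta_a}{\Delta_p},\qquad\text{where }\ \gamma=\frac{1-\beta\max\{\Delta_p,\Delta_a\}}{1-\beta\min\{\Delta_p,\Delta_a\}}\le 1 .$$

The factor $\gamma$ can be arbitrarily small. It can be removed, and no further improvement is possible on any arm.

**Theorem 1 (Forward Threshold Optimality).** *Fix an arm, $\beta$, and $\kappa\ge1$. A forward threshold policy is optimal for every $\rho\in\mathcal R_\kappa$ and every subsidy if and only if $\kappa\le\Delta_p/\Delta_a$.*

**Theorem 2 (Reverse Threshold Optimality).** *Fix an arm, $\beta$, and $\kappa\ge1$. A reverse threshold policy is optimal for every $\rho\in\mathcal R_\kappa$ and every subsidy if and only if $\kappa\le\Delta_a/\Delta_p$.*

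*Proof Sketch.* We convert Eq. 1 into a deterministic stopping problem whose running reward is $\rho(b)-\sigma b$ plus a constant. A consistency equation forces $\sigma$ to lie on one side of all the slopes of $\rho$, which makes $D_m$ monotone. For necessity, we alter the slope of a linear reward near one passive trajectory. The full proof is in Appendix B. □

### 4.2 Exact Conditions for Indexability

**Definition 3 (Fragile Arm).** *An arm is fragile at discount factor $\beta$ if $y_0$ is not on the chain $(z_j)$ and*

$$\beta^2\big(P^a_{01}-\tau(P^a_{01})\big)>1-\beta. \tag{2}$$

**Theorem 3 (Indexability for All Rewards).** *An arm that is not fragile is indexable for every bounded reward, monotone or not. A fragile arm is non-indexable for some strictly increasing polynomial reward.*

*Proof Sketch.* Indexability can fail only if postponing a call increases the expected discounted number of calls. We show that this requires a call on the chain $(y_j)$ at a belief that the chain $(z_j)$ passes without a call. Bounding the number of extra calls then gives Eq. 2. Appendix C proves the first claim, and the second is part of Theorem 4. □

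For a fragile arm, let $K\ge0$ be the largest integer such that

$$\beta^{K+2}(y_K-y_{K+1})>1-\beta .$$

We define the *critical ratio* $\kappa^*$ in two cases.

**Case $\Delta_a\le\Delta_p$.** Set

$$\kappa^*=1+\frac{\xi}{T},\qquad T=\sum_{j\ge0}\beta^j\big[(z_j-y_{K+1})^+-(y_j-y_{K+1})^+\big]. \tag{3}$$

The sum has finitely many nonzero terms, and $T\ge\Delta_a$.

**Case $\Delta_a>\Delta_p$.** For $1\le\sigma\le\kappa$ and $y_0\le\theta\le z_0$, let

$$s(x)=\inf_{i>K}\max\{(\kappa-\sigma)(x-y_i),\,(\sigma-1)(y_i-x)\},\qquad \psi(x)=s(x)-(\kappa-1)(x-\theta)^+ .$$

Call the triple $(\kappa,\sigma,\theta)$ *feasible* if

$$Z:=\sum_{j\ge1}\beta^j\psi(z_j)\ge0\quad\text{and}\quad Y:=\sum_{j=0}^{K}\beta^j\psi(y_j)-\psi(z_0)+\sigma\xi\ge0. \tag{4}$$

Let $\kappa^*$ be the infimum of $\kappa$ over feasible triples.

**Theorem 4 (Critical Slope Ratio).** *For a fragile arm, $\kappa^*$ is finite, and the arm is indexable for every $\rho\in\mathcal R_\kappa$ if and only if $\kappa\le\kappa^*$. For $\kappa>\kappa^*$, some polynomial in $\mathcal R_\kappa$ makes it non-indexable. If $\Delta_a>\Delta_p$, then*

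$$\kappa^*\ \ge\ \kappa_0:=\frac{\Delta_a(1-\beta\Delta_p)}{\Delta_p(1-\beta\Delta_a)},$$

*with equality whenever $\tau(P^a_{11})\le P^a_{01}$.*

*Proof Sketch.* Non-indexability forces a sign pattern on $D_m$ along the two chains. We show that every reward producing this pattern has slope ratio above $\kappa^*$. Conversely, the extremal rewards create ties that an arbitrarily small perturbation turns into a failure of indexability. The full proof is in Appendix D. □

### 4.3 Application to Collapsing Bandits

The standard model has $\rho(b)=b$. Taking $\kappa=1$ removes the hypothesis $\Delta_p+\Delta_a\le1/\beta$ from Theorems 3 and 4 and Corollary 1 of [10].

**Corollary 1.** *Every standard Collapsing Bandit is indexable. Forward threshold policies are optimal if $\Delta_a\le\Delta_p$, and reverse ones are optimal if $\Delta_a\ge\Delta_p$.*

The next corollary has no restriction on the reward, so it includes the exponential rewards of [10].

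**Corollary 2.** *An arm is indexable for every bounded reward if $P^a_{01}\le b^*$, or if $\beta\le(\sqrt5-1)/2$. This constant cannot be increased, even for increasing rewards.*

*Proof.* In the first case $y_0-y_1\le0$, and in the second $\beta^2\le1-\beta$. Either way Eq. 2 fails. If $\beta^2>1-\beta$, any arm with both $P^p_{s1}$ near 0 and both $P^a_{s1}$ near 1 is fragile. □

## 5 HANDLING IMPRECISE OBSERVATIONS

### 5.1 Belief Dynamics

Following [10], suppose a call to a patient in state $s$ yields observation $\omega$ from a finite set with probability $e_{s\omega}$. The belief then resets to a fixed value $P^a_\omega$. Eq. 1 holds with

$$Lg(b)=\sum_\omega\big(b\,e_{1\omega}+(1-b)e_{0\omega}\big)g(P^a_\omega).$$

We assume that the good state yields stochastically higher reset beliefs. That is, $\sum_\omega(e_{1\omega}-e_{0\omega})g(P^a_\omega)\ge0$ for every nondecreasing $g$. We also assume that

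$$\bar\Delta_a:=\sum_\omega(e_{1\omega}-e_{0\omega})P^a_\omega>0 .$$

With two observations, $\bar\Delta_a=\Delta_a\Delta_e$, where $\Delta_a=P^a_1-P^a_0$ and $\Delta_e=e_{11}-e_{01}$.

### 5.2 Threshold Optimality

**Theorem 5.** *For any finite number of observations, Theorems 1 and 2 hold with $\bar\Delta_a$ in place of $\Delta_a$. Under either condition, the arm is indexable for every $\rho\in\mathcal R_\kappa$, even with all of $[0,1]$ as its state space.*

The proof is in Appendix B.

**Remark 1.** This also corrects Theorem 6 of [10], whose denominator has $\Delta_a$ where $\Delta_a\Delta_e$ is needed. The values $\Delta_p=0.2$, $\Delta_a=0.5$, $\Delta_e=0.2$ with $\rho(b)=b$ satisfy the printed condition. But $\bar\Delta_a<\Delta_p$, so at some subsidy no reverse threshold policy is optimal.

## 6 NUMERICAL EXAMPLES

The table gives the largest slope ratio covered by each result at $\beta=0.95$.

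| $(P^p_{01},P^p_{11},P^a_{01},P^a_{11})$ | Conditions of [10] | Thresholds (Thms. 1, 2) | Indexability (Thms. 3, 4) |
|---|---|---|---|
| (0.05, 0.85, 0.50, 0.90) | none | 2 | unrestricted |
| (0.05, 0.85, 0.55, 0.95) | none | 2 | ≈ 2.62 |
| (0.10, 0.30, 0.40, 0.90) | ≈ 1.62 | 2.5 | ≈ 3.86 |

The arm $(0.10,0.60,0.45,0.95)$ at $\beta=0.9$ shows how indexability fails. It is fragile and has $\Delta_a=\Delta_p$, so $\kappa^*=1$. Rewards arbitrarily close to linear therefore make it non-indexable.

To see why, suppose that calls stop after a good report. Always calling at $y_0=0.45$ costs $1/0.505\approx1.980$ discounted calls. Always waiting until $y_1=0.325$ costs $0.9/0.45325\approx1.986$, because bad reports become more likely. A higher subsidy thus favors the *earlier* call.

## 7 DISCUSSION AND CONCLUSION

For every arm and discount factor, we have determined which slope ratios guarantee threshold optimality and which guarantee indexability. A planner can first check whether an arm is fragile. If it is not, indexability places no restriction on the objective. If it is, $\kappa^*$ is the exact limit.

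These conditions are exact for classes of rewards, so a particular reward beyond the limit may still be indexable. Theorems 3 and 4 concern the discounted criterion, precise observations and the state space $\mathcal B$. We do not prove analogues for the average reward or for imprecise observations. We also make no new claim about the performance of the index policy on many arms.

## REFERENCES

[1] N. Akbarzadeh, Y. Adulyasak, and E. Delage. 2025. Planning and Learning in Risk-Aware Restless Multi-Arm Bandits. In *AISTATS*, PMLR 258, 991–999.

[2] N. Akbarzadeh and A. Mahajan. 2020. Conditions for indexability of restless bandits and an O(K³) algorithm to compute Whittle index. arXiv:2008.06111.

[3] D. Blackwell. 1965. Discounted dynamic programming. *Ann. Math. Statist.* 36, 1, 226–235.

[4] G. Chen, S. C. Liew, and Y. Shao. 2021. Uncertainty-of-Information Scheduling: A Restless Multi-armed Bandit Framework. arXiv:2102.06384.

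[5] R. A. DeVore and G. G. Lorentz. 1993. *Constructive Approximation*. Springer.

[6] A. Krishna, R. Meshram, and K. R. Kaza. 2026. Optimal Threshold Type Policies for Partially Observable Restless Bandits. arXiv:2609.13886.

[7] K. Liu and Q. Zhao. 2010. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inf. Theory* 56, 11, 5547–5567.

[8] R. Meshram, A. Krishna, and K. R. Kaza. 2026. Whittle Index Policy for Three State Collapsing Bandits. arXiv:2610.36733.

[9] A. Mate, J. A. Killian, H. Xu, A. Perrault, and M. Tambe. 2020. Collapsing Bandits and Their Application to Public Health Interventions. In *NeurIPS*.

[10] A. Mate, A. Perrault, and M. Tambe. 2021. Risk-Aware Interventions in Public Health: Planning with Restless Multi-Armed Bandits. In *AAMAS*.

[11] J. Niño-Mora. 2001. Restless bandits, partial conservation laws and indexability. *Adv. Appl. Probab.* 33, 1, 76–98.

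[12] J. Niño-Mora. 2020. A verification theorem for threshold-indexability of real-state discounted restless bandits. *Math. Oper. Res.* 45, 2, 465–496.

[13] J. Niño-Mora and Á. Pellitero García. 2026. A belief-state restless bandit model for treatment adherence: Whittle indexability via partial conservation laws. arXiv:2601.06976.

[14] R. R. Weber and G. Weiss. 1990. On an index policy for restless bandits. *J. Appl. Probab.* 27, 3, 637–648.

[15] P. Whittle. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A, 287–298.

---

# SUPPLEMENTARY MATERIAL

## A PRELIMINARY LEMMAS

Write $\langle g\rangle=Lg(1)-Lg(0)$ for the slope of $Lg$, and let $\mathrm{id}(x)=x$. With precise observations, $\langle g\rangle=g(z_0)-g(y_0)$.

Appendices A and B also cover the model of Section 5, with $\Delta_a$ standing for $\langle\mathrm{id}\rangle\in(0,1]$. In both models, if $g$ has slopes in $[s_1,s_2]$, then $s_1\Delta_a\le\langle g\rangle\le s_2\Delta_a$. We also note that

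$$\xi+\Delta_a=\Delta_p(1-\beta\Delta_a)/c>0. \tag{5}$$

Scaling $\rho$ and $m$ by the same positive factor preserves optimal policies. We therefore take members of $\mathcal R_\kappa$ to have slopes in $[1,\kappa]$.

We use three standard facts of discounted dynamic programming [3], valid on both $[0,1]$ and $\mathcal B$:

- Eq. 1 has a unique bounded solution.
- This solution is Lipschitz in $(m,\rho)$ in the supremum norm.
- A stationary policy is optimal if and only if it is greedy for $V_m$, and if and only if it is greedy for its own value function.

For bounded $f$, the contraction principle gives a unique bounded solution $F$ of

$$F=f+\beta(F\circ\tau)^+. \tag{6}$$

Its restriction to $\mathcal B$ is the unique bounded solution on $\mathcal B$.

**Fact 1.** *If $f$ has slopes in $[-\epsilon,u]$ with $\epsilon,u\ge0$, then $F$ has slopes in $[-\epsilon/c,\,u/c]$.*

Indeed, iterating Eq. 6 from zero preserves these bounds, because $1+\beta\Delta_p/c=1/c$.

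**Lemma 1.** *(i) For every bounded $\rho$ and every $m$, there are a real $\sigma$ and a function $f=\rho-\sigma\,\mathrm{id}+\text{constant}$ such that*

$$D_m=\beta F\circ\tau,\qquad \langle F\rangle=\sigma\xi. \tag{7}$$

*(ii) Conversely, if $f$ is bounded and $\langle F\rangle=\sigma\xi$, then the reward $\rho=f+\sigma\,\mathrm{id}$ has $D_m=\beta F\circ\tau$ for some $m$.*

*Proof.* (i) Let $\Lambda=LV_m$, with slope $S=\langle V_m\rangle$. Extend $\Lambda$ and $\tau$ affinely to $\mathbb R$, and set

$$F=V_m+m/\beta-\Lambda\circ\tau^{-1}.$$

Then $D_m=\beta F\circ\tau$. Since $V_m=\rho+\beta\Lambda+D_m^+$, Eq. 6 holds with $f=\rho+\beta\Lambda+m/\beta-\Lambda\circ\tau^{-1}$. This has the required form with $\sigma=cS/\Delta_p$. Finally, $\langle F\rangle=S-S\Delta_a/\Delta_p=\sigma\xi$.

(ii) Let $\Lambda$ be affine with slope $S=\sigma\Delta_p/c$, and set $V=F+\sigma\,\mathrm{id}+\beta\Lambda$. Since $\sigma+\beta S=S/\Delta_p$, we have $\langle V\rangle=\sigma\xi+S\Delta_a/\Delta_p=S$. So $LV-\Lambda$ is constant. As $\beta<1$, we can choose the intercept of $\Lambda$ to make $LV=\Lambda$.

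The function $\beta(F\circ\tau-V\circ\tau+\Lambda)$ is affine with slope zero. Call its value $m$. Eq. 6 now reads $V=\rho+\beta LV+(m+\beta V\circ\tau-\beta LV)^+$. Hence $V=V_m$ and $D_m=\beta F\circ\tau$. □

Next fix a stationary deterministic policy $\pi$. Let $N(x)$ be its expected discounted number of activations from $x$, and define

$$A=1+\beta LN,\qquad h=A-\beta A\circ\tau,\qquad w=A-\beta N\circ\tau .$$

The function $A$ is affine with slope $\alpha=\beta\langle N\rangle$, and $1\le A\le1/(1-\beta)$. The function $h$ is affine with slope $c\alpha$, and

$$h(x)=(1-\beta)A(x)+\beta\alpha\,(x-\tau(x)),\qquad\text{so } h(b^*)>0. \tag{8}$$

If $\pi$ never activates from $x$, then $N(x)=0$. If it first activates after $n$ rounds, then

$$N(x)=\beta^nA(\tau^nx)=A(x)-\sum_{j<n}\beta^jh(\tau^jx). \tag{9}$$

The value $V^\pi_m$ of $\pi$ is affine in $m$, with derivative $1/(1-\beta)-N$. So the advantage $D^\pi_m$ computed from $V^\pi_m$ is affine in $m$ with derivative $w$, the marginal work.

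**Lemma 2.** *Suppose $D_{m_1}(b)\ge0>D_{m_2}(b)$ with $m_1<m_2$. Then for some $m$, the policy $\pi$ with active set $\{D_m\le0\}$ is active at $b$ and has $h(b)<0$.*

*Proof.* By increasing $m_1$, we may assume $D_m(b)<0$ on $(m_1,m_2]$. Lipschitz functions are absolutely continuous. So there is an $m\in(m_1,m_2)$ at which $\partial_mD_m(b)<0$ and the values at $\tau(b)$ and at all reset states are differentiable in $m$.

We have $V_{m'}\ge V^\pi_{m'}$ for all $m'$, with equality at $m'=m$. The derivatives at these states therefore agree, and $w(b)<0$. In particular $N(\tau b)>0$, so Eq. 9 gives $w(b)=\sum_{j\le n}\beta^jh(\tau^jb)$ for some finite $n$. Thus $h(\tau^jb)<0$ for some $j$.

The point $\tau^jb$ lies between $b^*$ and $b$. Since $h$ is affine and $h(b^*)>0$, it follows that $h(b)<0$. □

**Lemma 3.** *Suppose $h(b)<0$, so that $b\neq b^*$. If $b>b^*$, there are a reset state $q$, reachable in one activation from belief 1, and an $n\ge0$ such that $\pi$ is passive at $q,\tau q,\dots,\tau^nq$ and $\tau^nq<b$. If $b<b^*$, the same holds with belief 0 and $\tau^nq>b$.*

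*Proof.* Let $b>b^*$. Then $\alpha<0$ and $h<0$ on $[b,1]$. Suppose the claim fails, and let $q$ be any reset state reachable in one activation from belief 1.

All passive beliefs before the first activation from $q$ lie in $[b,1]$. That activation does occur, since $\tau^nq\to b^*<b$. Eq. 9 gives $N(q)\ge A(q)\ge A(1)$.

Averaging over $q$ gives $A(1)\ge1+\beta A(1)$. Hence $A(0)>A(1)\ge1/(1-\beta)$, which is impossible. The case $b<b^*$ is the same with 0 and 1 exchanged. □

## B PROOF OF THEOREMS 1, 2 AND 5

**Sufficiency.** Take $\sigma,f,F$ from Lemma 1(i). The slopes of $f$ lie in $[1-\sigma,\kappa-\sigma]$.

Suppose $\kappa\Delta_a\le\Delta_p$, so that $\xi\ge0$. If $\sigma>\kappa$, then $F$ is nonincreasing by Fact 1. Eq. 6 then gives $\sigma\xi=\langle F\rangle\le\langle f\rangle<0$, a contradiction. So $\sigma\le\kappa$, and Fact 1 gives $\sigma\xi\le(\kappa-\sigma)\Delta_a/c$. This rearranges to

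$$\sigma\Delta_p\le\kappa\Delta_a\le\Delta_p .$$

Thus $\sigma\le1$, and $f$, $F$ and $D_m$ are continuous and nondecreasing. Acting on $\{D_m\le0\}$ is an optimal forward threshold policy.

Suppose instead $\kappa\Delta_p\le\Delta_a$, so that $0<\xi+\Delta_a\le\Delta_a$. If $\sigma<1$, then $F$ is nondecreasing, and $\sigma\xi\ge\langle f\rangle\ge(1-\sigma)\Delta_a$. This says $\sigma(\xi+\Delta_a)\ge\Delta_a$, a contradiction. So $\sigma\ge1$, and Fact 1 gives $\sigma\xi\ge(1-\sigma)\Delta_a/c$. This rearranges to

$$\sigma\Delta_p\ge\Delta_a\ge\kappa\Delta_p .$$

Thus $\sigma\ge\kappa$, and $D_m$ is continuous and nonincreasing. Acting on $\{D_m<0\}$ is an optimal reverse threshold policy.

**Necessity.** For continuously differentiable $\rho$, let $R=\sum_{j\ge0}\beta^j\rho\circ\tau^j$ and $G=R\circ\tau-LR$. The never-active policy has advantage $m+\beta G$. It is therefore optimal exactly when $m\ge\bar m:=-\beta\min G$.

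Suppose $G(0)>\min G$, so that $D_{\bar m}(0)>0$. For $m$ slightly below $\bar m$, belief 0 is still strictly passive, while some belief is strictly active. So no forward threshold policy is optimal. Likewise, $G(1)>\min G$ rules out reverse threshold policies at some subsidy. We have

$$G'(b)=\sum_{j\ge1}\beta^{j-1}\Delta_p^j\,\rho'(\tau^jb)-\langle R\rangle .$$

If $\kappa\Delta_a>\Delta_p$, let $E$ be the closure of $\{\tau^j(0):j\ge1\}$, which is countable. Define $\rho\in\mathcal R_\kappa$ by $\rho(0)=0$ and

$$\rho'(x)=1+(\kappa-1)\min\{1,\,n\operatorname{dist}(x,E)\}.$$

As $n\to\infty$, $\rho\to\kappa\,\mathrm{id}$ uniformly. So $G'(0)\to(\Delta_p-\kappa\Delta_a)/c<0$, and $G(0)>\min G$ for large $n$.

If $\kappa\Delta_p>\Delta_a$, use the trajectory of 1 to define $E$, and take $\rho'(x)=\kappa-(\kappa-1)\min\{1,n\operatorname{dist}(x,E)\}$. Then $G'(1)\to(\kappa\Delta_p-\Delta_a)/c>0$, and $G(1)>\min G$ for large $n$.

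**Indexability in Theorem 5.** Assume the forward condition, and suppose indexability fails. Lemma 2 gives a policy with active set $[0,x_0]$ and a belief $b\le x_0$ with $h(b)<0$. No belief below $b$ is passive, so Lemma 3 forces $b<b^*$. Hence $\alpha>0$, and $h>0$ on $[b^*,1]$.

Take $x<x'$, with first activation times $n\le n'$. If $n'=\infty$, then $N(x')=0\le N(x)$. Otherwise, for $j<n'$ we have $\tau^jx'>x_0\ge\tau^{n'}x'$, which implies $\tau^jx'>b^*$. Since $h$ is positive at these points,

$$N(x')=\beta^{n'}A(\tau^{n'}x')\le\beta^nA(\tau^nx')\le N(x)+\alpha(x'-x).$$

So $\alpha\,\mathrm{id}-N$ is nondecreasing. This gives $\alpha=\beta\langle N\rangle\le\beta\Delta_a\alpha<\alpha$, a contradiction.

Under the reverse condition, the active set in Lemma 2 is $[x_0,1]$. The reflection $x\mapsto1-x$ preserves the form of the dynamics and the stochastic ordering, so the same argument applies. □

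## C PROOF OF THEOREM 3

From now on observations are precise. In a fragile arm, $y_0>b^*$, so both chains decrease to $b^*$. They are also disjoint, since $y_i=z_j$ would imply $j>i$ and $y_0=z_{j-i}$.

The following lemma proves the first claim of Theorem 3. The second claim follows from Theorem 4.

**Lemma 4.** *If an arm is non-indexable for a bounded reward, then it is fragile. Moreover, there are a subsidy and an integer $0\le k\le K$ with the following property. For $t=y_{k+1}$ and $r=\min\{j:z_j<t\}$, the function $F$ of Lemma 1(i) satisfies*

$$F(y_j)>0\ \ (1\le j\le k),\qquad F(t)\le0,\qquad F(z_j)>0\ \ (1\le j\le r). \tag{10}$$

*Proof.* Take $b\in\mathcal B$, $m$ and $\pi$ from Lemma 2. If $b<b^*$, then $b$ lies on the chain $(y_j)$, which is then increasing. By Lemma 3, this chain is passive up to a state above $b$. This contradicts activity at $b$.

So $b>b^*$. By Lemma 3, the states $z_0,\dots,z_n$ are passive for some $n$ with $z_n<b$. As $b$ is active, it is not on the chain $(z_j)$. Hence $b=y_i$ for some $i$, and $y_0$ is not on $(z_j)$ either.

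Let $y_k$ be the first active state of its chain. Then $y_k\ge b$, so $h(y_k)<0$. Also,

$$-\alpha=\beta\big(N(y_0)-N(z_0)\big)\le\beta^{k+1}A(y_k).$$

Eq. 8 now gives

$$h(y_k)\ge A(y_k)\big[1-\beta-\beta^{k+2}(y_k-y_{k+1})\big], \tag{11}$$

with equality if $N(z_0)=0$. The bracket must be negative. Since $\beta^{k+2}(y_k-y_{k+1})$ decreases in $k$, Eq. 2 holds and $k\le K$.

Finally, $z_n<y_k$ implies $r\le n+1$. A state $x$ is passive under $\pi$ exactly when $F(\tau x)>0$, which gives Eq. 10. □

## D PROOF OF THEOREM 4

Fix a fragile arm. Since $y_0\le1-\Delta_a$, Eq. 5 gives

$$(y_1-b^*)/c\le\Delta_p(1-\Delta_a)/c<\xi+\Delta_a. \tag{12}$$

### D.1 Turning ties into non-indexability

**Lemma 5.** *Suppose $f+\sigma\,\mathrm{id}$ has slopes in $[1,\kappa]$, and the solution of Eq. 6 satisfies*

$$\langle F\rangle=\sigma\xi,\qquad F\ge0\ \text{on }\tau(\mathcal B),\qquad F(y_{K+1})=F(y_{K+2})=0 .$$

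*Then for every $\kappa'>\kappa$, some polynomial in $\mathcal R_{\kappa'}$ makes the arm non-indexable.*

*Proof.* The points $y_{K+1}$ and $y_{K+2}$ are isolated in $\mathcal B$. So there is a Lipschitz $\varphi$ with $\varphi(y_{K+1})=0$, $\varphi(y_{K+2})=-1$, and $\varphi=1$ on the rest of $\mathcal B$. For $\eta>0$, let

$$\tilde f=f+\eta\big(\varphi-\beta(\varphi\circ\tau)^+\big),\qquad \rho=\tilde f+\sigma\,\mathrm{id}.$$

Fix $\eta$ small enough that $\rho\in\mathcal R_{\kappa'}$.

On $\tau(\mathcal B)$ we have $(F+\eta\varphi)^+=F^++\eta\varphi^+$. So the solution $\tilde F$ of Eq. 6 for $\tilde f$ equals $F+\eta\varphi$ on $\mathcal B$. As $\varphi(y_0)=\varphi(z_0)$, we still have $\langle\tilde F\rangle=\sigma\xi$. Lemma 1(ii) gives a subsidy $m_0$ with

$$D_{m_0}(y_K)=0,\qquad D_{m_0}(y_{K+1})=-\beta\eta,\qquad D_{m_0}\ge\beta\eta\ \text{ elsewhere on }\mathcal B .$$

Let $\pi$ be active exactly at $y_K$ and $y_{K+1}$. It is optimal on $\mathcal B$ at $m_0$, so $D^\pi_m=D_{m_0}+(m-m_0)w$ on $\mathcal B$. It has $N(z_0)=0$. The equality case of Eq. 11 and the definition of $K$ give $w(y_K)=h(y_K)<0$.

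For $m$ near $m_0$, both $D_m$ and $D^\pi_m$ keep their strict signs on $\mathcal B\setminus\{y_K\}$.

- For $m$ slightly above $m_0$, $\pi$ is greedy for its own value. So it is optimal, and $D_m(y_K)=D^\pi_m(y_K)<0$.
- For $m$ slightly below $m_0$, $D^\pi_m(y_K)>0$, so $\pi$ is not optimal. Its actions at all other states are optimal, so $D_m(y_K)>0$.

Thus $y_K$ changes from strictly passive to strictly active as the subsidy increases. This persists under small uniform changes of $\rho$. The Bernstein polynomials of $\rho$ converge to it uniformly, and their derivatives are convex combinations of its slopes [5]. One of high enough degree is the required reward. □

### D.2 Consequences of non-indexability

Suppose a reward with slopes in $[1,\kappa]$ is non-indexable. Take $k,t,r$ and $\sigma,f,F$ from Lemma 4. Then $r\ge k+2$ and $y_{k+2}<z_r<t<z_1$.

By Eq. 10, $F$ is not monotone, so by Fact 1 neither is $f$. Hence

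$$\epsilon:=\sigma-1>0,\qquad u:=\kappa-\sigma>0,$$

and $f$ has slopes in $[-\epsilon,u]$. Expanding Eq. 6 with the signs in Eq. 10 gives

$$F(y_0)=\sum_{j=0}^k\beta^jf(y_j),\qquad F(z_0)-f(z_0)=\beta F(z_1)=\sum_{j=1}^{r-1}\beta^jf(z_j)+\beta^rF(z_r). \tag{13}$$

From $F(t)\le0$ and Fact 1, we also get

$$e:=-f(t)\ge\beta F(y_{k+2})^+\ge0,\qquad F(z_r)\le\epsilon(t-z_r)/c. \tag{14}$$

### D.3 The case $\Delta_a\le\Delta_p$

**Non-indexability implies $\kappa>\kappa^*$.** For $j\le k$, we have $f(z_j)-f(y_j)\le u(z_j-y_j)$. For $k<j<r$, we have $f(z_j)\le u(z_j-t)$. Each bound is $u$ times the length of $[y_j,z_j]\cap[t,1]$. This length can only grow when $t$ is lowered to $y_{K+1}$.

Eqs. 12–14 and $T\ge\Delta_a$ therefore give

$$\sigma\xi=F(z_0)-F(y_0)\le uT+\epsilon(y_1-b^*)/c<uT+\epsilon(\xi+T).$$

Subtracting $\epsilon\xi$ gives $\xi<(\kappa-1)T$, that is, $\kappa>\kappa^*$.

**Every $\kappa>\kappa^*$ admits a counterexample.** Take $\sigma=1$ and $f(x)=(\kappa^*-1)(x-y_{K+1})^+$. Since $f\ge0$, we have $F=\sum_j\beta^jf\circ\tau^j\ge0$. This function vanishes at $y_{K+1}$ and $y_{K+2}$, and $\langle F\rangle=(\kappa^*-1)T=\xi$. Lemma 5 applies.

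### D.4 The case $\Delta_a>\Delta_p$

Here $\xi<0$. For any triple, write $u=\kappa-\sigma$ and $\epsilon=\sigma-1$.

**Properties of $\psi$.** The function $s$ is nonnegative and has slopes in $[-\epsilon,u]$. It vanishes at $y_i$ for $i>K$, and equals $u(x-y_{K+1})$ for $x\ge y_{K+1}$.

Temporarily allow any $\theta\in[y_{K+1},z_0]$. Then $\psi$ equals $s$ up to $\theta$ and has slope $-\epsilon$ afterwards. So its slopes lie in $[-\epsilon,u]$, and

$$\psi(x)=\min\{s(x),\ \psi(z_0)+\epsilon(z_0-x)\}\qquad(x\le z_0). \tag{15}$$

Both $Y$ and $Z$ are continuous in $(\kappa,\sigma,\theta)$.

Let $M=\sum_{j=1}^K\beta^j(y_j-y_{K+1})$. Then $M\le(y_1-b^*)/c<\xi+\Delta_a$ by Eq. 12. For $\theta\ge y_0$, direct substitution gives

$$Y=(\kappa-1)(z_0-\theta)+\kappa\xi-(\kappa-\sigma)(\xi+\Delta_a-M). \tag{16}$$

In particular, $Y$ increases with $\sigma$.

**Non-indexability implies $\kappa>\kappa^*$.** Use the data of Section D.2. As $\theta$ runs over $[y_{K+1},z_0]$, the value $\psi(z_0)$ runs from $-\epsilon(z_0-y_{K+1})$ to $u(z_0-y_{K+1})$. So we can choose $\theta$ with

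$$\psi(z_0)=f(z_0)-f(t)=f(z_0)+e .$$

For $x\le z_0$, the second entry of the minimum in Eq. 15 is then at least $f(x)+e$, and also at least $\epsilon(t-x)$. For $x\ge t$, we have $s(x)\ge u(x-t)\ge f(x)+e$. Therefore

$$\psi\ge f+e\ \text{ on }[t,z_0],\qquad \psi\ge0\ \text{ on }[0,t]. \tag{17}$$

Let $\mu=\min\{u(z_r-y_{k+2}),\ \epsilon(t-z_r)\}$. For $n\ge0$, the point $z_{r+n}$ lies between $y_{k+2+n}$ and $y_{k+1+n}$. Its distances to these two points are $\Delta_p^n$ times those for $n=0$. Hence $s(z_{r+n})\ge\Delta_p^n\mu$. Also $\epsilon(t-z_{r+n})\ge\mu$, so Eq. 15 gives

$$\sum_{j\ge r}\beta^j\psi(z_j)\ge\beta^r\mu/c .$$

By Fact 1, $F(z_r)\le F(y_{k+2})+u(z_r-y_{k+2})/c$. Together with Eq. 14, this gives $F(z_r)\le e/\beta+\mu/c$. Using $r\ge2$ and Eqs. 13 and 17, we obtain

$$Z\ge\sum_{j=1}^{r-1}\beta^jf(z_j)+\beta^{r-1}e+\beta^r\mu/c\ge\beta F(z_1)>0 .$$

The same two equations and Eq. 7 give

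$$Y\ge\big(F(y_0)+e\big)-\big(f(z_0)+e\big)+\sigma\xi=F(z_0)-f(z_0)>0 .$$

If $\theta<y_0$, raise it to $y_0$. This does not decrease $\psi$ and leaves $\psi(y_0)-\psi(z_0)$ unchanged, so $Y$ and $Z$ stay positive. Since $\sigma<\kappa$, the triple remains feasible when $\kappa$ is lowered slightly. Hence $\kappa>\kappa^*$.

**Every $\kappa'>\kappa^*$ admits a counterexample.** Take a feasible triple with $\kappa<\kappa'$. At $\sigma=\kappa$, the function $s$ vanishes on $(b^*,1]$, so $Z\le0$. We can therefore increase $\sigma$ until $Z=0$. By Eq. 16, we still have $Y\ge0$. Set

$$f=\lambda\psi,\qquad \lambda=\frac{-\sigma\xi}{Y-\sigma\xi}\in(0,1].$$

Then $f+\sigma\,\mathrm{id}$ has slopes in $[1,\kappa]$.

We claim that $H=\sum_{j\ge0}\beta^jf\circ\tau^j$ is nonnegative on $\tau(\mathcal B)$. The function $\psi$ is nonnegative on $[0,\theta]$, which contains the chain $(y_j)$. This settles the claim on that chain. Beyond $\theta$, $\psi$ is nonincreasing, so any negative terms of the series $Z$ come before all the others. Since $Z=0$, every tail of that series is nonnegative, which settles the claim on $(z_j)_{j\ge1}$.

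Thus $H$ solves Eq. 6 on $\mathcal B$, and $F=H$ there. It follows that $F(y_{K+1})=F(y_{K+2})=0$, and

$$\langle F\rangle=\lambda\Big(\psi(z_0)+Z-\sum_{j=0}^K\beta^j\psi(y_j)\Big)=-\lambda(Y-\sigma\xi)=\sigma\xi .$$

Lemma 5 applies.

**Bounds on $\kappa^*$.** By Eq. 16, $Y\le\kappa(\xi+\Delta_a)-\Delta_a$. So every feasible triple has $\kappa\ge\Delta_a/(\xi+\Delta_a)$, which equals $\kappa_0>1$ by Eq. 5.

Now take $\sigma=\kappa_0$, $\theta=y_0$ and $\kappa\ge\kappa_0$. Then $Y=(\kappa-\kappa_0)M\ge0$. Below $y_{K+1}$ we have $\psi\ge0$, and for $x\ge y_{K+1}$,

$$\psi(x)=(\kappa-\kappa_0)\big(\min\{x,y_0\}-y_{K+1}\big)-(\kappa_0-1)(x-y_0)^+ .$$

So $\psi\ge1-\kappa_0$ everywhere, and $\psi(z_1)\to\infty$ as $\kappa\to\infty$. Hence $Z\ge0$ for large $\kappa$, and $\kappa^*$ is finite. If $z_1\le y_0$, every term of $Z$ is already nonnegative at $\kappa=\kappa_0$, so $\kappa^*=\kappa_0$. □
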